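# Exponential Lower Bounds for Fractional Failure-Independent Path Protection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stidsen et al. compute the capacity needed for fractional failure-independent path protection from an LP model with exponentially many columns. They prove that its pricing problem is NP-hard and leave the complexity of the model itself open. We determine this complexity for single link failures, with costs and demands that are the same in both directions. There are planar networks with $m$ links, bounded degree and bounded pathwidth for which every exact LP formulation, with the demands as right-hand side data, has size $2^{\Omega(m)}$. This bound is unconditional. Under the Exponential Time Hypothesis, no algorithm solves the problem on such networks in time $2^{o(m)}$. The original model matches both bounds up to the constant in the exponent. On general networks, the problem is NP-hard even with unit costs and one unit of demand between every two nodes. With costs 0 and 1, it is NP-hard to decide whether the optimum equals the complete rerouting bound.

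**Keywords:** failure-independent path protection; extended formulations; computational complexity

## 1. INTRODUCTION

A backbone network must keep its connections alive when a cable is cut. In Failure-Independent Path Protection (FIPP), a connection has a primary path and a link disjoint backup path, and it moves to the backup path whenever the primary path is hit. Backup paths that are never needed together can share capacity. This sharing saves much capacity, but it ties the routing decisions of all connections together.

Stidsen, Petersen, Spoorendonk, Zachariasen and Rasmussen [10] study the fractional FIPP problem, in which a demand may be divided among several path pairs. On eight test networks with unit demands, they find an optimum close to the lower bound given by Complete Rerouting (CR) [9]. Their LP model has exponentially many columns, and their pricing algorithm is exponential in the number of links. They prove that pricing is strongly NP-hard, and they state the hardness of the fractional problem as open.

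Hard pricing does not rule out a better model. The dual values produced by a reduction to the pricing problem need not be relevant to any optimal network design. Nor does it rule out fast algorithms for sparse planar networks, where many NP-hard problems can be solved in subexponential time.

In this article we show how far the exact approach of [10] can be improved. We consider single link failures without stub release, and all costs and demands are symmetric. For networks with $m$ links we prove the following.

- On planar networks of degree at most 8 and pathwidth at most 16, fractional FIPP is strongly NP-hard. Under the Exponential Time Hypothesis (ETH) it has no $2^{o(m)}$ time algorithm (Theorem 1).
- On a family of such networks, every LP formulation that is exact for all costs and demands has $2^{\Omega(m)}$ inequalities (Theorem 2).
- With costs in $\{0,1\}$, it is NP-hard to decide whether fractional FIPP attains the CR bound (Theorem 3).
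- Fractional FIPP is NP-hard with unit costs and a unit demand between every two nodes (Theorem 4).

The networks in the last two results need not be planar.

Section 2 gives the model, two basic tools and the related work. Section 3 contains the exponential lower bounds, and Section 4 treats simple costs and demands. We list some remaining questions in Section 5 and conclude in Section 6.

## 2. LP MODEL AND BASIC TOOLS

Let $G=(V,E)$ be an undirected network with link costs $c_e\ge 0$. Each demand $k$ has two end nodes and a volume $\rho_k\ge0$. A *path pair* $\pi=(P,B)$ for $k$ consists of two link disjoint simple paths between its end nodes, the primary $P$ and the backup $B$. Let $\mathcal P_k$ be the set of these pairs. We write $[\,\cdot\,]$ for the indicator of a condition.

**FIPP**

minimize:
$$\sum_{e\in E}c_e\theta_e \tag{1}$$

subject to:
$$\sum_{\pi\in\mathcal P_k}\lambda^k_\pi\ge\rho_k\qquad\forall k \tag{2}$$
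$$\sum_k\sum_{\pi=(P,B)\in\mathcal P_k}\bigl([e\in P]+[s\in P][e\in B]\bigr)\lambda^k_\pi\le\theta_e\qquad\forall s,e\in E,\ s\ne e \tag{3}$$
$$\lambda,\theta\ge0.$$

We denote the optimum by OPT. The left side of (3) is the *load* on $e$ when $s$ fails.

The model in [10] has two opposite arcs for each link. Give both arcs the cost of the link, and require each demand in both directions. The optimum of that model is then exactly $2\,\mathrm{OPT}$. Indeed, a solution of (1)–(3) can be used in both directions. Conversely, we can forget the directions in an arc solution, halve the flows, and average the capacities of opposite arcs. Our lower bounds therefore apply to the arc model.

A demand has at most $3^m$ path pairs, since each link lies on $P$, on $B$, or on neither. Hence (1)–(3) has size $2^{O(m)}$, and it can be solved in time $2^{O(m)}$ times a polynomial in the input length.

### 2.1. Prices

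Our lower bounds on cost use the dual variables of [10]. Choose *weights* $\beta^s_e\ge0$ with $\sum_{s\ne e}\beta^s_e\le c_e$ for all $e$. Unspecified weights are zero. The *price* of a path pair is
$$\sum_{e\in P}c_e+\sum_{s\in P}\sum_{e\in B}\beta^s_e .$$
Increase the weights until $\sum_s\beta_e^s=c_e$, which lowers no price. Multiplying (3) by $\beta^s_e$ and adding shows that $c\cdot\theta$ is at least the sum of flow times price over all path pairs. With (2) we obtain:

**Lemma 1.** *If every pair in $\mathcal P_k$ has price at least $\alpha_k\ge0$, then every feasible solution satisfies $c\cdot\theta\ge\sum_k\rho_k\alpha_k$.*

### 2.2. Guards

In our constructions each link is *red* or *blue*, and we want to keep primary paths off the blue links. Parallel links are allowed in intermediate networks, but the final networks are simple.

Let $W$ be at least the total demand volume. The *guarded network* $\hat G$ is obtained by replacing each blue link $uv$ as follows, with four new nodes.

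```
            g
          /   \
   u --- z     z' --- v
          \   /
            g'
```

The four links of the cycle are *guard links*. We also add a *guard demand* of volume $2W$ between $g$ and $g'$.

Consider a solution in $G$ that satisfies (2) with equality and has only red primaries. We *lift* it to $\hat G$. A backup through $uv$ now follows $u,z,g,z',v$, and the links $uz$ and $z'v$ get capacity $\theta_{uv}$. The guard demand sends $W$ on the pair $(gzg',gz'g')$ and $W$ on the pair $(gz'g',gzg')$.

Each guard link carries primary flow $W$. The failure of a red link adds at most $W$ to this. The failure of a guard link activates only its own guard demand, which also adds at most $W$. No other failure activates a backup. Thus:

**Lemma 2.** *The lifted solution is feasible with capacity $2W$ on every guard link.*

### 2.3. Related Work

Orlowski and Pióro [8] survey the complexity of pricing for path based protection methods. The closest results on the LP itself that we know are due to Żotkiewicz, Pióro and Tomaszewski [14]. They prove NP-hardness for several variants of failure-independent restoration in directed graphs. The same authors treat multiple link failures in [11]. In our setting a link can be used in either direction at the same cost, and only one link fails at a time.

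The distinction between an LP and its pricing problem is real. Nace et al. [7] give a restoration problem that is polynomially solvable although its pricing problem is NP-hard. See also Disser and Matuschke [1] for robust flows.

Our bound on LP size uses the covering method of Yannakakis [13], the unique disjointness pattern used by Fiorini et al. [2], and the covering bound of Kaibel and Weltge [6]. The new step is to realize this pattern by protection capacities in a planar network of linear size. The network in Section 4.1 adapts the forbidden pairs reduction of Gabow, Maheshwari and Osterweil [3]. Similar ideas underlie the hardness of finding a shortest primary path that admits a backup [4, 12].

## 3. EXPONENTIAL LOWER BOUNDS FOR PLANAR NETWORKS

We construct a network in which one *main demand* makes a sequence of binary choices on its primary path and another on its backup path. The other demands fill selected backup links in selected failure situations, and so determine which combinations of choices need extra capacity. There are quadratically many such combinations, but only linearly many links.

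### 3.1. Enforcing the Colours

Call a path pair *coloured* if its primary is red and its backup is blue. We first show how costs allow us to restrict attention to coloured pairs.

Assume that all red paths between the end nodes of demand $k$ have the same number $h_k$ of links. Let costs $c$ and weights $\beta^s_e$ be given, with nonzero weights only for red $s$ and blue $e$. Let $\alpha_k\ge0$ be a lower bound on the price of the *coloured* pairs for $k$. Suppose that $G$ has $b$ blue links and $\hat G$ has $m$ links, and put
$$\alpha^*=\max_k\alpha_k,\qquad M=m\alpha^*,\qquad M'=mM+\alpha^*.$$
Define costs $\hat c$ and weights in $\hat G$ as follows.

- A red link $e$ has cost $c_e+M$, and $\beta^s_e=\alpha^*$ for all $s\ne e$.
- For a blue link $uv$, the link $uz$ inherits its cost and weights. The link $z'v$ has cost 0.
- A guard link has cost $M'$. If $s$ and $e$ are the two links at $g$, or the two links at $g'$, then $\beta^s_e=M'$.

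A pair for a guard demand uses one link at $g$ on its primary and the other on its backup. The same holds at $g'$, so its price is at least $4M'$.

Now take a pair for an original demand $k$. If its primary contains a guard link, the price is at least $M'\ge Mh_k+\alpha_k$. Otherwise the primary is red and pays the surcharge $Mh_k$. A backup containing a red link adds at least $\alpha^*$. If the backup contains no red link, the pair corresponds to a coloured pair of $G$. In all cases the price is at least $Mh_k+\alpha_k$.

Set $\Gamma(\rho)=M\sum_k h_k\rho_k+8bWM'$, where sums over $k$ exclude guard demands. Lemmas 1 and 2 give the following.

**Lemma 3.** *Every feasible solution in $\hat G$ costs at least $\Gamma(\rho)+\sum_k\rho_k\alpha_k$. Suppose that a solution in $G$ uses only coloured pairs, satisfies (2) with equality, and gives each red link a capacity equal to its primary flow. Then its lift costs exactly $\Gamma(\rho)+c\cdot\theta$.*

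### 3.2. The Network

The network $G_{q,r}$ has $q$ *switches* and $r$ *blocks*. Its nodes include $v_0,\dots,v_q$, the *joints* $w_0,\dots,w_r$, and a grid of nodes $u_{h,\ell}$ with rows $h=1,\dots,4$ and columns $\ell=1,\dots,4r$.

The red links are these:

- Switch $i$ consists of an *upper* and a *lower* path from $v_{i-1}$ to $v_i$. Each has two links and its own middle node. Let $s_i$ be the first link of the upper path.
- Each row $u_{h,1},\dots,u_{h,4r}$ is a path.
- Six further links are $w_0u_{1,1}$, $\ s_0=u_{1,4r}u_{2,4r}$, $\ u_{2,1}v_0$, $\ u_{3,1}v_0$, $\ v_qu_{4,1}$ and $u_{4,4r}w_r$.

A red path from $w_0$ to $w_r$ follows row 1, crosses $s_0$, returns along row 2, passes the switches, and follows row 4. Row 3 is a branch at $v_0$. The switches are the only red cycles, so the assumption of Section 3.1 holds for all demands below.

The blue links are these:

- There is a path $w_0,v_0,v_1,\dots,v_q$.
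- Block $j$ consists of columns $4j-3,\dots,4j$. Each of them forms a *lane*, which is a path of five links from $w_{j-1}$ to $w_j$ through the four nodes of the column in order. The joint with even index is adjacent to row 1, and the joint with odd index to row 4.

The first and last links of a lane are its *gates*. Lanes $\ell(j,0)=4j-3$ and $\ell(j,1)=4j-2$ are the *choice lanes* of block $j$. Lanes $4j-1$ and $4j$ are its *service lanes*.

To draw the network in the plane, put the even joints above the grid and the odd joints below it. Put the switches in a vertical line to the left of the grid, with the blue link $v_{i-1}v_i$ inside switch $i$. Draw $s_0$ and $u_{4,4r}w_r$ on the right side. The maximum degree is at most 8, and guarding preserves both properties.

For a path decomposition, list the switches in order, followed by the pairs of consecutive columns together with their joints. Add $v_0$ and $v_q$ to every bag. Each bag has at most 13 nodes. The four nodes of each guard can be added to a separate copy of a suitable bag. Hence $\hat G_{q,r}$ has pathwidth at most 16. It has $\Theta(q+r)$ links and no bridge.

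### 3.3. Demands and Routing

Let $Z=(Z_{i\ell})$ be a 0/1 matrix indexed by switches and choice lanes, and let $U=8qr$. The demand vector $\rho(Z)$ consists of the following.

- The main demand joins $w_0$ and $w_r$ and has volume 1.
- For each block $j$, a *service demand* of volume $2U$ joins $u_{1,4j-1}$ and $u_{2,4j}$.
- For each choice lane $\ell$ and each $i=1,\dots,q$, there are two *lane demands* of volume 2. The *left* one joins $v_i$ and $u_{3,\ell}$. The *right* one joins $v_{i-Z_{i\ell}}$ and $u_{4,\ell}$.

Volumes with the same end nodes are added. The lane demands have total volume $U$, so we can take $W=1+2rU+U$ for every $Z$.

The left demand with index $i$ passes switches $1,\dots,i$ on any red path. The right one passes switches $i+1-Z_{i\ell},\dots,q$. Together they pass every switch once, and switch $i$ a second time if $Z_{i\ell}=1$. Therefore the volume of the demands of lane $\ell$ passing switch $i$ is
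$$2(q+Z_{i\ell}). \tag{4}$$

Let $x\in\{0,1\}^q$ and $y\in\{0,1\}^r$. The lanes $\ell(j,y_j)$ are called *chosen*. We say that $(x,y)$ is *compatible* with $Z$ if
$$Z_{i\ell}+x_i[\ell\text{ is chosen}]\le1\qquad\text{for all } i,\ell .$$
For compatible $(x,y)$ we route the demands on coloured pairs.

- The main primary takes the upper path of switch $i$ exactly when $x_i=1$. Its backup takes the chosen lanes.
- A service demand uses its only red path, which contains $s_0$. Its backups stay in the two service lanes of its block. Half of its volume passes through each of the two joints.
- A demand of lane $\ell$ in block $j$ uses upper paths on its primary. Its backups follow the blue path to $w_0$ and then service lanes to $w_{j-1}$. Half of the volume enters lane $\ell$ there. The other half continues on a service lane to $w_j$ and enters lane $\ell$ from that side.

Capacity $U$ suffices on each service gate. The service demand of the block contributes at most $U$, and so do all lane demands together. No failure activates both kinds, because their primaries have no common link.

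Capacity $q+1$ suffices on each gate of a choice lane $\ell$. If a link on the upper path of switch $i$ fails, then by (4) the load is
$$q+Z_{i\ell}+x_i[\ell\text{ is chosen}]\le q+1.$$
No other failure activates both left and right demands. Either group has volume $2q$ for lane $\ell$ and contributes at most $q$ to a gate. The main demand adds at most 1.

Give the gates these capacities, the other blue links capacity $W$, and the red links their primary flow. Let $\hat\theta(Z,x,y)$ be the capacity vector of the lifted solution. It does not depend on any costs.

### 3.4. Costs and Prices

Choose nonnegative integers $\gamma_{i\ell}$ and $f_i$ such that
$$f_i\ge\gamma_{i\ell}\qquad\text{for all switches } i \text{ and choice lanes }\ell, \tag{5}$$
and put $H=\sum_if_i$. The first link on the lower path of switch $i$ costs $f_i$. Each gate $e$ of a choice lane $\ell$ has weights $\beta^{s_i}_e=\gamma_{i\ell}$ and cost $\sum_i\gamma_{i\ell}$. Each service gate $e$ has weight $\beta^{s_0}_e=H$ and cost $H$. All other costs are zero.

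We now bound the prices of coloured pairs.

*Service demands.* The primary contains $s_0$, and the backup contains at least two service gates. We take $\alpha_k=2H$.

*Demands of lane $\ell$.* The backup contains a gate of $\ell$. For each switch $i$ on the primary, the pair pays $f_i$ on the lower path or at least $\gamma_{i\ell}$ on the upper path. By (5) we can take $\alpha_k=\sum_i\gamma_{i\ell}$, summed over the switches that the demand passes. This number depends only on its end nodes.

*The main demand.* A coloured pair that avoids the service lanes is described by some $(x,y)$. Its price is
$$\Phi(x,y)=\sum_if_i(1-x_i)+2\sum_{j}\sum_i\gamma_{i,\ell(j,y_j)}\,x_i. \tag{6}$$
A pair using a service lane pays at least $2H$, while $\Phi(0,y)=H$. Hence any $\alpha_0$ with $0\le\alpha_0\le\min\Phi$ is a valid bound.

Let $\hat c$ be the costs of Section 3.1. Put $L(\rho)=\Gamma(\rho)+\sum_k\rho_k\alpha_k$, where the last sum runs over the service demands and all possible lane demands. This is an affine function of $\rho$ whose coefficients do not depend on $Z$. When the main volume is 1, Lemma 3 shows that every feasible capacity vector satisfies
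$$\hat c\cdot\hat\theta\ \ge\ L(\rho)+\alpha_0. \tag{7}$$

Before lifting, the solution of Section 3.3 costs
$$\sum_if_i(1-x_i)+4rUH+2(q+1)\sum_{i,\ell}\gamma_{i\ell}.$$
By (4), the service and lane demands have $\sum_k\rho_k\alpha_k=4rUH+2\sum_{i,\ell}\gamma_{i\ell}(q+Z_{i\ell})$. The second part of Lemma 3 now gives, for compatible $(x,y)$,
$$\hat c\cdot\hat\theta(Z,x,y)=L(\rho(Z))+\sum_if_i(1-x_i)+2\sum_{i,\ell}\gamma_{i\ell}(1-Z_{i\ell}). \tag{8}$$
Both exponential bounds follow from (7) and (8).

### 3.5. Running Time

Consider a VERTEX COVER instance with $q$ vertices, $r$ edges and minimum cover size $\tau$. Associate the switches with the vertices, and the two choice lanes of block $j$ with the two ends of edge $j$. Put $f_i=1$ and
$$\gamma_{i\ell}=Z_{i\ell}=[\text{lane }\ell\text{ is associated with vertex } i].$$

For any $(x,y)$, let $C=\{i:x_i=0\}$. Then $\Phi(x,y)$ equals $|C|$ plus twice the number of edges whose chosen end is outside $C$. Adding these ends to $C$ gives a cover, so $\Phi\ge\tau$.

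Conversely, let $C$ be a minimum cover, and choose an end in $C$ for every edge. The corresponding $(x,y)$ is compatible with $Z$, and the last sum in (8) vanishes. Thus (7) and (8), with $\alpha_0=\tau$, give
$$\mathrm{OPT}=L(\rho(Z))+\tau .$$

The argument of Section 3.1 works with any upper bound on the $\alpha_k$ in place of $\alpha^*$. Here we can use $2q$, so the instance and $L(\rho(Z))$ are computable without knowing $\tau$. All numbers are integers bounded by a polynomial in $q+r$.

ETH states that 3SAT with $n$ variables cannot be solved in time $2^{\delta n}$ for some $\delta>0$. It implies that VERTEX COVER has no $2^{o(q+r)}$ time algorithm [5]. Since $m=\Theta(q+r)$, we have proved:

**Theorem 1.** *Computing the fractional FIPP optimum under single link failures is strongly NP-hard on undirected planar networks of degree at most 8 and pathwidth at most 16. Under ETH, it cannot be done on these networks in time $2^{o(m)}$, even for polynomially bounded integer data.*

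### 3.6. Size of LP Formulations

An *exact LP formulation* for a network is a system of linear equations and inequalities in $(\rho,\theta,\xi)$. Here $\rho$ has one entry per node pair, and $\xi$ is any vector of auxiliary variables. We require that for all $\rho\ge0$ and $c\ge0$, the minimum of $c\cdot\theta$ with $\rho$ fixed equals OPT. The coefficients may be arbitrary real numbers depending on the network. The *size* is the number of inequalities, including sign constraints. Model (1)–(3) is an example.

Take such a formulation of size $R$ for $\hat G_{q,q}$. Add variables $\theta'$ and the inequalities $\theta'\ge\theta$ and $\rho\ge0$. For fixed $\rho$, the possible vectors $\theta'$ are exactly the feasible capacity vectors. This holds because both sets are upward closed polyhedra with the same minimum for every $c\ge0$.

Next add equations that fix the main volume to 1, the guard volumes to $2W$, and the volumes of node pairs not used in any $\rho(Z)$ or as guards to 0. The resulting polyhedron $Q$ has $R+O(q^2)$ inequalities.

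For each $X\subseteq\{1,\dots,q\}$ we define a point of $Q$. Let $x=y$ be the indicator vector of $X$, and put
$$Z_{i\ell}=1-x_i[\ell\text{ is chosen}].$$
Then $(x,y)$ is compatible with $Z$. Choose a point $p_X\in Q$ with demands $\rho(Z)$ and with $\theta'=\hat\theta(Z,x,x)$. By (6) and (8), for every choice of costs in Section 3.4,
$$\hat c\cdot\theta'-L(\rho)=\Phi(x,x)\qquad\text{at }p_X. \tag{9}$$

For each $A\subseteq\{1,\dots,q\}$ we define an inequality. Set
$$\gamma_{i,\ell(j,1)}=1+[i,j\in A,\ i\ne j],\qquad \gamma_{i,\ell(j,0)}=1+q[i=j],\qquad f_i=2q+2[i\in A].$$
These numbers satisfy (5). For arbitrary binary $x,y$, let $\mu=\sum_{i\in A}x_i$. Substitution in (6) gives
$$\Phi(x,y)=H-2+2\Bigl(1-\mu+\sum_{i,j\in A,\ i\ne j}x_iy_j+q\sum_jx_j(1-y_j)\Bigr).$$
Since $y_j\ge x_j-x_j(1-y_j)$, the first sum is at least $\mu(\mu-1)-q\sum_jx_j(1-y_j)$. Consequently
$$\Phi(x,y)\ge H-2+2(\mu-1)^2,$$
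with equality when $y=x$.

We may therefore take $\alpha_0=H-2$. Inequality (7), applied to $\theta'$, is then valid for $Q$. Let $Q_A$ be the face on which it is tight. By (9), its slack at $p_X$ is $2(|A\cap X|-1)^2$, so
$$p_X\in Q_A\iff|A\cap X|=1. \tag{10}$$

A *rectangle* is a product of two families of subsets of $\{1,\dots,q\}$. We use the following known bound.

**Proposition 1 ([6], proof of Theorem 1).** *Suppose that a collection of rectangles covers all pairs $(A,X)$ with $A\cap X=\emptyset$ and no pair with $|A\cap X|=1$. Then it has at least $1.5^q$ members.*

For each inequality defining $Q$, form the rectangle of pairs $(A,X)$ such that $A\neq\emptyset$ and the inequality is tight on $Q_A$ but not at $p_X$. Add one rectangle containing all pairs with $A=\emptyset$. By (10), no pair with $|A\cap X|=1$ is covered.

If $A\ne\emptyset$, then $Q_A$ is a nonempty face by (10). It is therefore obtained by making some of the defining inequalities tight. When $A\cap X=\emptyset$ we have $p_X\notin Q_A$, so one of these inequalities is not tight at $p_X$. Hence all disjoint pairs are covered, and Proposition 1 yields:

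**Theorem 2.** *The network $\hat G_{q,q}$ is planar, has degree at most 8 and pathwidth at most 16, and has $m=\Theta(q)$ links. Every exact LP formulation of fractional FIPP on it has size at least $1.5^q-O(q^2)$. The smallest such formulation thus has size $2^{\Theta(m)}$.*

## 4. NP-HARDNESS FOR SIMPLE COSTS AND DEMANDS

The instances of Section 3 store a hard problem in their costs and demands. We now store it in the topology. The aim is to prove NP-hardness of the following problem.

INSTANCE: A simple 2-link-connected graph and an integer $C$.

QUESTION: With unit link costs and a unit demand between every two nodes, is $\mathrm{OPT}\le C$?

### 4.1. A Network for 3SAT

Take a 3SAT formula with $r$ clauses. A *conflict* is a pair of occurrences of complementary literals. We may assume that there is at least one conflict.

Create joints $o=w_0,w_1,\dots,w_r=t$. For each literal occurrence in clause $j$, add a lane from $w_{j-1}$ to $w_j$. If the occurrence belongs to $d$ conflicts, its lane has $2d+1$ links. These are alternately blue and red, starting with blue, and one red link is assigned to each of the $d$ conflicts.

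Each conflict now has two red links. Add an *entry* node joined to the first end of both, and an *exit* node joined to the second end of both. The four new links are red, so the conflicts form node disjoint red hexagons. Order the conflicts arbitrarily. Add red *connectors* from $o$ to the first entry, from each exit to the next entry, and from the last exit to $t$. Call the last connector $s_0$. The network has no bridge.

A red path from $o$ to $t$ uses every connector and one side of every hexagon. It uses two of the three links at each entry and exit, so a backup cannot visit these nodes. A backup must therefore traverse one lane per clause. No two of these lanes are in conflict, since the primary uses one of the two links of each conflict. Their literals can thus all be made true.

Conversely, given a satisfying assignment, let the backup follow the lane of one true literal in each clause. It uses at most one link of each conflict, so a red primary can avoid it. We have shown:

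**Lemma 4.** *There is a path pair from $o$ to $t$ with a red primary if and only if the formula is satisfiable. The backup of any such pair stays in the lanes.*

### 4.2. Comparison with Complete Rerouting

The CR bound is the minimum cost of capacities that admit a multicommodity flow for all demands after each single link failure. It is at most OPT.

Give the network of Section 4.1 a main demand of volume 1 between $o$ and $t$. Guard its $b$ blue links with $W=1$. Let guard links cost 1 and all other links cost 0.

Both ends of a guard demand have degree two. Each guard link therefore needs capacity 2, even under CR. This capacity also suffices for CR. If a red link fails, each guard demand is split equally between its two paths, and the main demand follows intact lanes. If another link fails, the main demand follows a red path, and each guard demand stays within its own cycle. Hence the CR bound is $8b$.

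If the formula is satisfiable, Lemmas 2 and 4 give $\mathrm{OPT}=8b$. Conversely, suppose that $\mathrm{OPT}=8b$. Every guard link then has capacity 2. This is filled by its guard demand when the other link at the same end node $g$ or $g'$ fails. By (3), no primary of the main demand with positive flow contains a guard link. Such a primary is red, so the formula is satisfiable by Lemma 4.

**Theorem 3.** *It is NP-hard to decide whether the fractional FIPP optimum equals the CR bound in an undirected network with costs in $\{0,1\}$ and volumes in $\{1,2\}$. In particular, unless $P=NP$, no polynomial time algorithm approximates their difference within any multiplicative factor.*

### 4.3. Demands with a Common End Node

As a step towards uniform demands, we replace the guards by demands that all end at $t$.

Start again from the network of Section 4.1. Subdivide each blue link by a node $p$ into two *half links* of cost 2. Join $p$ to $t$ by a *spoke* of cost $\sigma_p$, where $\sigma_p=0$ if the subdivided link was incident with $t$, and $\sigma_p=1$ otherwise. The link $s_0$ costs 1, and the other red links cost 0. There is a demand of volume 1 from $o$ to $t$, and one of volume 2 from each $p$ to $t$. Put
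$$T=1+2\sum_p(2+\sigma_p).$$

Suppose that the formula is satisfiable. Route the demand of $o$ as in Lemma 4, and let each $p$ use its spoke as primary. The lanes form a 2-link-connected graph, so they contain two link disjoint paths from $p$ to $t$. Use each as the backup for one unit. Every failure activates at most one demand. Capacity 1 therefore suffices on the half links and on $s_0$, and capacity 2 suffices elsewhere. The cost is $T$.

Suppose that the formula is unsatisfiable. For each $p$, set $\beta^s_e=2$ when $s$ is its spoke and $e$ is one of its half links. Set $\beta^{s_0}_e=\sigma_p$ when $e$ is its spoke.

Every pair from $p$ has price at least $2+\sigma_p$. This is immediate if the primary is the spoke. Otherwise the primary starts with a half link. If $\sigma_p=1$, it must also use $s_0$ or a second half link to reach $t$.

Every pair from $o$ has price at least 2. A primary that is not red contains a half link. A red primary contains $s_0$, and by Lemma 4 its backup must end with a spoke. This spoke has $\sigma_p=1$, since otherwise we could replace it by the half link from $p$ to $t$, contradicting Lemma 4. Lemma 1 now gives:

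**Lemma 5.** *If the formula is satisfiable, this instance has a solution of cost $T$ with all capacities at most 2. Otherwise its optimum is at least $T+1$.*

### 4.4. Unit Costs and Uniform Demands

Let the instance of Lemma 5 have $m_0$ links and total volume $D$. We call $o$ and the nodes $p$ its *sources*. Put $\Lambda=4m_0+2D+1$, and replace each link $e$ by a path of $\Lambda c_e+2$ unit cost links. The result is the *core*, a simple 2-link-connected graph with $n_1$ nodes and $m_1$ links. With the original demands, its optimum is at most $\Lambda T+4m_0$ if the formula is satisfiable, and at least $\Lambda(T+1)$ otherwise.

Set
$$N=(n_1+2D)^2(2m_1+4),\qquad J=2N^2(n_1+2D)^2 .$$
Attach $N\rho_k$ triangles to the source of each demand $k$, and $N^2$ triangles to $t$. A triangle attached to $u$ has two new nodes $a,a'$ and the unit cost links $ua$, $ua'$ and $aa'$. There are $\Delta=ND+N^2$ triangles and $n=n_1+2\Delta$ nodes. Replace the original demands by a unit demand between every two nodes. The construction has polynomial size.

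The *home* of a new node is the node to which its triangle is attached. A core node is its own home. A demand is *crossing* if its ends have different homes. It is *principal* if it joins a new node at a source to a new node at $t$.

The source of demand $k$ gives rise to $4N^3\rho_k$ principal demands. The number of other crossing demands is at most
$$2N^2n_1+(n_1+2ND)^2\le J.$$
We also have $\Delta\le n\le J$.

**Unsatisfiable formula.** In a triangle, the failure of $ua$ forces a load of at least $n-1$ on $aa'$ and at least $2(n-2)$ on $ua'$. By symmetry, the triangle costs at least $5n-9$. The path pairs of the principal demands, restricted to the core, form a solution for the original demands multiplied by $4N^3$. Hence
$$\mathrm{OPT}\ge C^*:=\Delta(5n-9)+4N^3\Lambda(T+1). \tag{11}$$

**Satisfiable formula.** A demand from $a$ to any node other than $a'$ reaches its home $u$ by $au$ on the primary and by $a,a',u$ on the backup. The demand between $a$ and $a'$ has primary $aa'$ and backup $a,u,a'$. Within the core, divide each principal demand in the proportions used for its source in Lemma 5. Give every other crossing demand an arbitrary path pair between its two homes.

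The links $ua$ and $ua'$ need capacity at most $2n-3$, the number of demands with an end in $\{a,a'\}$. Let $\kappa$ of these demands be crossing. The load on $aa'$ is at most $n-1$ when $ua$ or $ua'$ fails. It is at most 3 when a link of another triangle fails, and at most $1+\kappa$ when a core link fails. Capacity $n-1+\kappa$ is therefore enough. Each crossing demand is counted in at most two triangles, so the triangles cost at most
$$\Delta(5n-7)+2(4N^3D+J).$$

In the core, multiply the capacities from Lemma 5 by $4N^3$ and add $J+n$ on every link. The term $J$ covers the crossing demands that are not principal. The term $n$ covers failures in triangles, each of which activates fewer than $n$ demands. The core costs at most $4N^3(\Lambda T+4m_0)+m_1(J+n)$. Altogether,
$$\mathrm{OPT}\le\Delta(5n-9)+4N^3(\Lambda T+4m_0+2D)+J(2m_1+4)=C^*-2N^3, \tag{12}$$
because $4m_0+2D=\Lambda-1$ and $J(2m_1+4)=2N^3$.

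By (11) and (12), the formula is satisfiable if and only if $\mathrm{OPT}\le C^*-1$. This proves:

**Theorem 4.** *Computing the fractional FIPP optimum under single link failures is NP-hard on simple undirected networks with unit link costs and one unit of demand between every two nodes.*

## 5. FUTURE RESEARCH

Our bounds on OPT concern exact computation. The relative gaps in the reductions are only inverse polynomial, so they do not exclude a polynomial time approximation scheme for symmetric costs.

Theorems 1 and 2 are tight in the number of links. For dense networks with $n$ nodes, model (1)–(3) has size $2^{O(n\log n)}$, while our lower bound is $2^{\Omega(n)}$. It would be interesting to close this gap, and to decide whether the problem remains hard on trees of rings.

## 6. CONCLUSION

We have answered the complexity question of [10] for symmetric costs and demands. Fractional FIPP is NP-hard even when the input is only a graph, and it is NP-hard to recognize the instances in which it matches complete rerouting. For general costs and demands, exact LP formulations need exponential size even on planar networks of bounded degree and pathwidth. Under ETH, exact algorithms cannot run in subexponential time on these networks. In the worst case, the path pair model of [10] can thus be improved only in the constant of its exponent.

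## REFERENCES

[1] Y. Disser and J. Matuschke, The complexity of computing a robust flow, Oper Res Lett 48 (2020), 18–23.

[2] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, J ACM 62 (2015), Article 17.

[3] H.N. Gabow, S.N. Maheshwari, and L.J. Osterweil, On two problems in the generation of program test paths, IEEE Trans Software Eng 2 (1976), 227–231.

[4] L. Guo and H. Shen, On finding Min-Min disjoint paths, Algorithmica 66 (2013), 641–653.

[5] R. Impagliazzo, R. Paturi, and F. Zane, Which problems have strongly exponential complexity?, J Comput Syst Sci 63 (2001), 512–530.

[6] V. Kaibel and S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, Discrete Comput Geom 53 (2015), 397–401. arXiv:1307.3543.

[7] D. Nace, M. Pióro, A. Tomaszewski, and M. Żotkiewicz, Complexity of a classical flow restoration problem, Networks 62 (2013), 149–160.

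[8] S. Orlowski and M. Pióro, Complexity of column generation in network design with path-based survivability mechanisms, Networks 59 (2012), 132–147.

[9] T. Stidsen and P. Kjærulff, Complete rerouting protection, J Opt Network 5 (2006), 481–492.

[10] T. Stidsen, B. Petersen, S. Spoorendonk, M. Zachariasen, and K.B. Rasmussen, Optimal routing with failure-independent path protection, Networks 55 (2010), 125–137.

[11] A. Tomaszewski, M. Pióro, and M. Żotkiewicz, On the complexity of resilient network design, Networks 55 (2010), 108–118.

[12] D. Xu, Y. Chen, Y. Xiong, C. Qiao, and X. He, On the complexity of and algorithms for finding the shortest path with a disjoint counterpart, IEEE/ACM Trans Networking 14 (2006), 147–158.

[13] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J Comput Syst Sci 43 (1991), 441–466.

[14] M. Żotkiewicz, M. Pióro, and A. Tomaszewski, Complexity of resilient network optimisation, Eur Trans Telecommun 20 (2009), 701–709.
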